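# The Price of Generic Identifiability: Sharp Calibration Rates for Sparse Cognitive Diagnostic Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among latent attributes can identify a DINA model whose **Q**-matrix fails the conditions for strict identifiability. We determine how many subjects are needed to benefit from this. We consider known, complete **Q**-matrices with boundedly many ones in each row and column, in which no item requires more than half of the $K$ attributes, and we assume nondegenerate item parameters. The class proportions are drawn uniformly from the simplex, which is the measure that defines generic identifiability, or from a more concentrated symmetric Dirichlet law. For every such design and every sample size $n$, we find the optimal radius of honest confidence sets for the item parameters, up to constants independent of $K$.

Under strict identifiability the radius is of order $n^{-1/2}$. If some attribute has only one item, it does not shrink. In every remaining case the model is generically identifiable, and the radius is given by one formula in the eigenvalues of the test's confusion matrix. It stays of constant order up to an explicit sample size of at least $2^{K/2}$, next decreases as $1/n$, and eventually decreases as $n^{-1/2}$. The same formula holds for the generalized DINA model when the least measured attribute has two items. For a family of sparse DINA designs with a twice-measured attribute, we also find the optimal radius at each fixed latent distribution with nondegenerate local margins.

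**Keywords:** Blessing of dependence; Cognitive diagnostic model; DINA model; Generic identifiability; Honest confidence set; Sample complexity.

## 1 Introduction

Cognitive diagnostic models explain responses to $J$ items through $K$ binary attributes, with a **Q**-matrix recording the attributes each item requires. Two standard examples are the DINA model (Junker and Sijtsma, 2001) and the generalized DINA model (G-DINA; de la Torre, 2011). Before a test can diagnose anyone, its item parameters must be calibrated on a population whose attribute distribution is unknown.

Identifiability theory says when this is possible with unlimited data. Building on Xu and Zhang (2016), Gu and Xu (2019) showed that three conditions on **Q** characterize strict identifiability of the DINA model. They are completeness, repeated measurement and distinctness, abbreviated C-R-D. Gu and Xu (2021) and Gu (2023) studied designs that violate them but are *generically* identifiable, meaning identifiable outside a Lebesgue null set (Allman et al., 2009). Gu (2023) related the null sets to independence among attributes and called the phenomenon a blessing of latent dependence. Gu (2022) developed it for other discrete models, and Lin and Xu (2026) give recent identifiability results for Boolean factor models.

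The practical motivation for generic identifiability is that it may permit simpler tests at little cost, since the exceptional parameters are negligible. Whether the cost is small is a finite-sample question. Simulations in Gu and Xu (2021) and Gu (2022) show that estimation deteriorates near the null set when $K=2$. They leave open what happens at a typical parameter, and how the answer depends on $K$.

The closest quantitative results that we know concern other models. Abraham et al. (2023) obtain minimax rates for two-state hidden Markov models near independence, without seeking sharp dependence on the alphabet size. For linear models with many weak instruments, Mikusheva and Sun (2022) locate the boundary of consistent testing through the ratio of the concentration parameter to the square root of the number of instruments. Our threshold is an analogue of theirs. Here, however, there are exponentially many instruments of unequal strength, the nuisance parameter lies in a simplex, and we seek the optimal rate at every sample size.

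This paper makes three contributions. The first two concern sparse complete designs with nondegenerate items (Assumptions 1 and 2) and symmetric Dirichlet proportions with parameter at least one.

First, we determine the optimal calibration rate for every such DINA design, at all $n$ and $K$ (Theorem 1). Within this class, *the C-R-D conditions are necessary and sufficient for accurate calibration from subexponentially many subjects at most parameter values*. Discarding a null set allows the conditions to be weakened when data are unlimited. With $o(2^{K/2})$ subjects it does not.

Second, we show that the same spectral rate governs G-DINA designs whose least measured attribute has two items (Theorem 2). One procedure attains this rate for all nondegenerate item parameters, at the cost of a factor of order $J\log(nJ)$ in sample size (Theorem 3).

Third, for the sparse designs covered by Theorem 1 of Gu (2023), we find the optimal rate at each fixed latent distribution with nondegenerate local margins (Theorem 4). It is set by the part of the dependence that can be seen through the other responses.

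Section 2 gives the setup. Section 3 presents the rates for typical proportions, and Section 4 those for fixed proportions. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model Setup and Calibration Radius

### 2.1 DINA and G-DINA Models

A subject has a profile $\mathbf A\in\{0,1\}^K$, with $\mathbb P(\mathbf A=\alpha)=p_\alpha>0$. Put $M=2^K$. Item $j$ requires the nonempty set $S_j=\{k:q_{j,k}=1\}$. Given $\mathbf A$, the responses $R_1,\dots,R_J$ are independent, and

$$
W(x\mid\alpha):=\mathbb P(\mathbf R=x\mid \mathbf A=\alpha)=\prod_{j=1}^J\theta_j(\alpha_{S_j})^{x_j}\{1-\theta_j(\alpha_{S_j})\}^{1-x_j}.
$$

In the DINA model, $\theta_j(b)$ equals $c_j=1-s_j$ for $b=\mathbf 1$ and equals $g_j<c_j$ otherwise. The conditions of Gu and Xu (2019) are as follows.

- **(C)** After reordering the items, $S_k=\{k\}$ for $k\le K$. We call these $K$ items the *anchors*.
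- **(R)** Every attribute has at least three items.
- **(D)** No two attributes have the same set of non-anchor items.

We assume throughout that **Q** is known and satisfies (C). Without (C), the DINA model is not generically identifiable (Gu, 2023, Proposition 1).

In the G-DINA model, the anchors satisfy $g_k:=\theta_k(0)<c_k:=\theta_k(1)$, and the other $\theta_j$ are arbitrary functions into $[0,1]$. We write $\mathcal T$ for the full parameter space of pairs $(\theta,\boldsymbol p)$ in the model under discussion.

**Assumption 1 (Sparsity).** Each row and column of **Q** has at most $d$ ones, and $|S_j|\le K/2$ for all $j$.

**Assumption 2 (Nondegenerate items).** The true values $\theta_j(b)$ lie in $[\eta,1-\eta]$. For each $k\in S_j$, there are $b,b'$ differing only in coordinate $k$ with $|\theta_j(b)-\theta_j(b')|\ge\eta$.

Fix a level $\beta\in(0,1/4)$. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ depend only on $(d,\eta,\beta)$.

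### 2.2 From Generic Identifiability to Finite Samples

Generic identifiability asks that, for almost every true parameter, the response distribution exclude every other point of $\mathcal T$. Its finite-sample counterpart asks that, for most true parameters, $n$ observations exclude every distant point of $\mathcal T$.

For a law $\mathsf D$ on the simplex, let $\mathbb P_{\theta,\mathsf D}$ describe the following experiment: draw $\boldsymbol p\sim\mathsf D$ once, then observe $n$ independent subjects under $(\theta,\boldsymbol p)$.

**Definition 1 (Calibration radius).** *A confidence set $\mathcal C$ for item $j$ is honest if $\mathbb P_{\bar\theta,\bar{\boldsymbol p}}(\bar\theta_j\in\mathcal C)\ge1-\beta$ for every $(\bar\theta,\bar{\boldsymbol p})\in\mathcal T$. Let $r_j(n;\theta,\mathsf D)$ be the infimum of those $r$ for which some honest set satisfies*

$$
\mathbb P_{\theta,\mathsf D}\big(\|\vartheta-\theta_j\|_\infty\le r\ \text{ for all }\vartheta\in\mathcal C\big)\ge1-\beta .
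$$

The set may be tuned to $(\theta,\mathsf D)$, although it must be valid everywhere. Lower bounds on $r_j$ therefore apply even with the best possible tuning. Theorem 3 removes the tuning to $\theta$ from the upper bound.

Let $\mathsf D_a=\mathrm{Dirichlet}(a,\dots,a)$ with $a\ge1$, and put

$$
r(n)=\max_j r_j(n;\theta,\mathsf D_a).
$$

The law $\mathsf D_1$ is normalized Lebesgue measure, and $a$ controls the amount of dependence. Under $\mathsf D_a$, the probabilities $\mathbb P(A_k=1\mid\mathbf A_{-k}=\alpha^*)$ are independent $\mathrm{Beta}(a,a)$ variables. For large $K$, the other attributes thus explain about a fraction $1/(2a+1)$ of the variance of $A_k$. For $a=1$ this is one third, so a typical distribution is far from latent independence.

## 3 Sharp Rates for Typical Proportions

### 3.1 The DINA Model

Let $P(x)=M^{-1}\sum_\alpha W(x\mid\alpha)$ and $\pi(\alpha\mid x)=W(x\mid\alpha)/\{MP(x)\}$. These are the response law and the posterior in a uniform population. The *confusion matrix* of the test is

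$$
T_{\alpha,\alpha'}=\sum_x W(x\mid\alpha)\,\pi(\alpha'\mid x).
$$

Its entry is the probability that a subject with profile $\alpha$ is assigned $\alpha'$ by a posterior draw. The matrix is symmetric and stochastic, and the anchors make it positive definite. With eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M>0$, define

$$
\mathcal I(n)=\sum_{i=1}^{M}\frac{(t\lambda_i)^2}{1+t\lambda_i},\qquad t=\frac{n}{a\,2^K}. \tag{1}
$$

**Theorem 1.** *Consider the DINA model under Condition (C) and Assumptions 1 and 2. The following hold for all $n\ge1$ and $a\ge1$.*

*(a) If (R) and (D) hold, then $r(n)\asymp n^{-1/2}$.*

*(b) If every attribute has at least two items, but (R) or (D) fails, then*

$$
r(n)\asymp\min\{1,\ \mathcal I(n)^{-1/2}\}. \tag{2}
$$

*(c) If some attribute has only one item, then $r(n)\asymp1$.*

Every design in (b) is generically identifiable, as shown at the end of Section S.2. The formula is the same whether (R) or (D) fails, and whether it fails once or many times.

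To interpret (1), expand $\boldsymbol p$ in the eigenvectors of $\mathbf T$. The $i$th component is observed with signal-to-noise ratio $t\lambda_i$. A component that can be estimated contributes about $t\lambda_i$ units of information. A component too weak to estimate still contributes about $(t\lambda_i)^2$, through comparisons between pairs of subjects.

**Corollary 1.** *In the setting of Theorem 1(b), let*

$$
n_*=\frac{a\,2^K}{\|\mathbf T\|_F}\ \ge\ a\,2^{K/2},\qquad \mathrm{acc}=2^{-K}\operatorname{tr}\mathbf T .
$$

*Then*

$$
r(n)\asymp\begin{cases}1,& n\le n_*,\\ n_*/n,& n_*\le n\le a2^K,\\ \{a/(n\cdot \mathrm{acc})\}^{1/2},& n\ge a2^K/\lambda_M .\end{cases}
$$

Here $\mathrm{acc}$ is the probability that a posterior draw recovers the whole profile in a uniform population. Formula (2) covers the range between the last two regimes.

**Example 1.** Give each attribute two single-attribute items, with $s_j=g_j=0.2$, and take $a=1$. Then $\mathbf T$ is the $K$th tensor power of a matrix with eigenvalues $1$ and $9/17$. Hence

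$$
n_*=(34/\sqrt{370})^K\approx1.77^K,\qquad \mathrm{acc}=(13/17)^K .
$$

For $K=10,20,30$, the scale $n_*$ is about $3\times10^2$, $9\times10^4$ and $3\times10^7$. With a third such item per attribute, the sample size needed to calibrate any given item no longer grows with $K$.

An exponential barrier exists without sparsity as well, and it has explicit constants.

**Proposition 1.** *Consider the DINA model under Assumption 2, with any **Q**-matrix that satisfies (C) and violates (R) or (D). If $a\ge 1$ and $n\le(a2^{K-1})^{1/2}$, then $r(n)\ge\eta^2$.*

**Remark 1.** The barrier also affects point estimation. In the setting of Theorem 1(b), suppose some attribute has exactly two items, both single-attribute. There is then a $\bar\theta$, at distance of order (2) from $\theta$, such that $\mathbb P_{\theta,\mathsf D_a}$ and $\mathbb P_{\bar\theta,\mathsf D_a}$ are within total variation distance $1/2$. No estimator can reliably separate the two, even if it knows the correct Dirichlet prior.

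### 3.2 General Items and a Procedure without Tuning

The spectral rate does not depend on the conjunctive form of the items.

**Theorem 2.** *Consider the G-DINA model under Condition (C) and Assumptions 1 and 2. If every attribute has at least two items, then $r(n)\lesssim\min\{1,\mathcal I(n)^{-1/2}\}$ for all $n\ge1$ and $a\ge1$. If, in addition, some attribute has exactly two items, then (2) holds.*

**Theorem 3.** *Consider either model under Condition (C) and Assumption 1, with at least two items per attribute, and let $a\ge1$. There are confidence sets $\mathcal C_1,\dots,\mathcal C_J$, computed from the data and $(\mathbf Q,a,d,\eta,\beta)$ alone, with the following properties.*

*(a) At every point of $\mathcal T$, they cover all item parameters simultaneously with probability at least $1-\beta$.*

*(b) Let $m=\lfloor n/\lceil CJ\log(nJ)\rceil\rfloor\ge1$. For every $\theta$ satisfying Assumption 2 and every $j$, the set $\mathcal C_j$ lies within distance $C\,\mathcal I(m)^{-1/2}$ of $\theta_j$ with $\mathbb P_{\theta,\mathsf D_a}$-probability at least $1-\beta$.*

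The upper bounds use the responses to the other items as instruments. Identifying two fallible tests through variation in prevalence goes back to Hui and Walter (1980). We learn the instruments on one half of the sample, in the spirit of Angrist and Krueger (1995). On the other half we invert moment tests, in the spirit of Anderson and Rubin (1949).

The lower bound splits the spectrum of $\mathbf T$ at $1/t$. On the weak components, an integration by parts in the prior replaces $t\lambda_i$ by its square. This makes the two bounds agree at every sample size.

## 4 Visible Dependence and the Blessing at a Fixed Distribution

Strong latent dependence need not make calibration easy. We now identify the dependence that does, for the designs in Theorems 1 and 4 of Gu (2023).

Suppose attribute $k$ is required only by its anchor and one further item $j$. Let $\mathbf Z$ collect all responses except those to item $j$ and to the anchors of $S_j$. Define

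$$
\Xi=\prod_{l\in S_j\setminus\{k\}}A_l,\qquad \mu=\mathbb P(A_k=1\mid\Xi=1),\qquad
\delta^2=\mathbb E\Big[\big\{\mathbb E[(A_k-\mu)\Xi\mid\mathbf Z]\big\}^2\Big],
$$

with expectations under a fixed $(\theta,\boldsymbol p)$. We call $\delta$ the *visible dependence*. Distances between items refer to the graph that joins two items when they share an attribute.

**Theorem 4.** *Consider such a DINA design under Condition (C) and Assumptions 1 and 2. Suppose that deleting items $k,j$ and attribute $k$ leaves a matrix satisfying C-R-D. Suppose also that every configuration of the attributes required by items within distance five of $j$ has probability at least $\rho>0$. Then, for all $n\ge1$,*

$$
\max_{i\in\{k,j\}}r_i(n;\theta,\boldsymbol p)\asymp\min\Big\{1,\frac1{\delta\sqrt n}\Big\},
$$

*where $\boldsymbol p$ stands for a point mass and the constants may also depend on $\rho$.*

The vector $\mathbf Z$ contains an anchor for each attribute outside $S_j$. Hence $\delta=0$ exactly when $A_k$ is independent of the other attributes given $\Xi=1$, which is the null set found by Gu (2023). Theorem 4 shows that, away from this set, the effective sample size is $n\delta^2$.

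**Remark 2.** If $S_j=\{k\}$, then $\delta\ge2\eta\,|\mathrm{Cov}(A_k,A_l)|$ for every $l\ne k$, by the Cauchy–Schwarz inequality applied to $R_l$. One appreciable pairwise covariance therefore gives a rate free of $K$. Under Lebesgue measure, by contrast, the dependence is spread thinly over exponentially many interactions.

## 5 Discussion

For sparse complete DINA designs, strict and generic identifiability are separated by an exponential gap in sample size at most points of the simplex. The confusion matrix determines this gap up to constants. Thus a null exceptional set is not enough to justify omitting a third item.

Real populations often have strong pairwise associations among skills, and so differ from a typical point of the simplex. Theorem 4 shows that this structure can justify a twice-measured attribute. A designer who relies on the blessing of dependence should look for evidence of visible dependence.

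Several limitations remain. Our constants are not optimized, and the spectral procedures take time exponential in $K$. We do not know whether the factor $J\log(nJ)$ in Theorem 3 can be removed. We have not treated unknown **Q**-matrices, or classified G-DINA designs with at least three items per attribute.

## References

Abraham, K., Gassiat, E., and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 69. arXiv:2106.12936.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20:46–63.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13:225–235.

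Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1:353–355.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76:179–199.

Gu, Y. (2022). Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika*, 88:117–131.

Gu, Y. and Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika*, 84:468–483.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*, 36:167–171.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

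Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89. arXiv:2004.12445.

Xu, G. and Zhang, S. (2016). Identifiability of diagnostic classification models. *Psychometrika*, 81:625–649.

# Supplementary Material

We begin with the tools shared by the proofs. Write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. "With high probability" means that the failure probability can be made smaller than any prescribed fraction of $\beta$ by adjusting constants. Each use of this phrase involves only boundedly many events.

**Gamma representation.** Let $ah_\alpha$ be independent $\mathrm{Gamma}(a,1)$ variables. Put $\bar h=M^{-1}\sum_\alpha h_\alpha$ and $e=h-\mathbf 1$. Then $\boldsymbol p=h/(M\bar h)$ has law $\mathsf D_a$ and is independent of $\bar h$.

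The $e_\alpha$ have mean zero and variance $1/a$, and their standardized sixth moments are bounded for $a\ge1$. Expanding moments gives, for every affine function $\ell$ of $e$ and every matrix $\mathbf X$,

$$
\mathbb E\ell^6\lesssim(\mathbb E\ell^2)^3,\qquad \mathrm{Var}(e^\top\mathbf Xe)\lesssim a^{-2}\|\mathbf X\|_F^2 . \tag{S.1}
$$

**Spectral facts.** Put $\varphi(x)=x^2/(1+x)$ and $\Phi(\mathbf X)=\operatorname{tr}\varphi(t\mathbf X)$, so that $\mathcal I(n)=\Phi(\mathbf T)$. The function $\varphi$ is increasing on $[0,\infty)$, and

$$
\tfrac12\min(x,x^2)\le\varphi(x)\le\min(x,x^2),\qquad \varphi(ux)\le u^2\varphi(x)\quad(u\ge1). \tag{S.2}
$$

Thus $0\preceq\mathbf X\preceq C\mathbf Y$ implies $\Phi(\mathbf X)\lesssim\Phi(\mathbf Y)$. Likewise, changing $n$ by a constant factor changes $\mathcal I(n)$ by at most a constant factor.

**Lemma 1.** *If $\mathrm{TV}(\mathbb P_{\theta,\mathsf D},\mathbb P_{\bar\theta,\bar{\mathsf D}})\le1/2$ for a valid $\bar\theta$ and a law $\bar{\mathsf D}$ on the open simplex, then $r_j(n;\theta,\mathsf D)\ge\|\bar\theta_j-\theta_j\|_\infty$.*

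*Proof.* An honest set contains $\bar\theta_j$ with $\mathbb P_{\theta,\mathsf D}$-probability at least $1/2-\beta>\beta$. $\square$

Define $U_{x,\alpha}=W(x\mid\alpha)/\sqrt{MP(x)}$, so that $\mathbf T=\mathbf U^\top\mathbf U$. Let $\mathbf D_{S,b}$ be the diagonal projection onto profiles with $\alpha_S=b$. Let $\mathbf F_k$ be the permutation matrix that flips attribute $k$.

**Lemma 2.** *Under (C) and Assumptions 1 and 2, the following hold for all $v\in\mathbb R^M$.*

*(a) $|\mathbf U\mathbf D_{\{k\},b}v|\lesssim|\mathbf Uv|$ and $|\mathbf U\mathbf F_kv|\lesssim|\mathbf Uv|$.*

*(b) Suppose $\bar\theta$ differs from $\theta$ in at most two items, by at most $\varepsilon\le1$. Put $\bar U_{x,\alpha}=\bar W(x\mid\alpha)/\sqrt{MP(x)}$. Then $|(\bar{\mathbf U}-\mathbf U)v|\lesssim\varepsilon|\mathbf Uv|$.*

*(c) $\mathcal I(n)\ge\eta^4K\varphi(t)$.*

*Proof.* (a) Let $\mathbf W_k$ be the $2\times2$ conditional probability table of anchor $k$. Its determinant has modulus at least $\eta$. The vector $\mathbf W\mathbf D_{\{k\},b}v$ is obtained from $\mathbf Wv$ by applying

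$$
\mathbf W_k\,\mathrm{diag}(1\{b=0\},1\{b=1\})\,\mathbf W_k^{-1}
$$

to the $k$th response coordinate. This matrix has bounded entries. Changing one response changes $P(x)$ by a factor of at most $1/\eta$. The first bound follows, and by iteration it holds for $\mathbf D_{S,b}$ whenever $|S|$ is bounded.

Now let $S$ consist of the at most $d^2$ attributes required by items that require $k$. If $v$ is supported on $\{\alpha_S=b\}$, then $(\mathbf U\mathbf F_kv)_x=L_b(x)(\mathbf Uv)_x$. Here $L_b(x)\le\eta^{-d}$ is the likelihood ratio of the items requiring $k$. Decomposing a general $v$ over $b$ gives the second bound.

(b) Let $S$ be the set of attributes required by the changed items. For $v$ supported on $\{\alpha_S=b\}$, we have $(\bar{\mathbf U}v)_x=\{1+O(\varepsilon)\}(\mathbf Uv)_x$. Decompose over $b$ again.

(c) In a uniform population, $M^{-1}v^\top\mathbf Tv=\mathbb E[\{\mathbb E[v(\mathbf A)\mid\mathbf R]\}^2]$. Take $v(\alpha)=\sum_ku_k(2\alpha_k-1)$, so that $|v|^2=M|u|^2$. Conditioning only on the anchors gives the lower bound

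$$
\sum_ku_k^2\,\frac{(c_k-g_k)^2}{4\mathrm{Var}(R_k)}\ge\eta^2|u|^2 .
$$

Hence $\lambda_K\ge\eta^2$, and (S.2) finishes the proof. $\square$

## S.1 Proofs of the Lower Bounds, Proposition 1 and Remark 1

**Lemma 3.** *Assume (C) and Assumptions 1 and 2. Let $\bar\theta$ differ from $\theta$ in at most two items, by $O(\varepsilon)$. Let $\mathbf B$ be a column-stochastic matrix that acts on at most two attributes, as the identity on the others, and whose entries differ from those of the identity by $O(\varepsilon)$. Suppose*

$$
\bar{\mathbf W}\mathbf B\mathbf 1=\mathbf W\mathbf 1. \tag{S.3}
$$

*Let $\bar{\mathsf D}$ be the law of $\mathbf B\boldsymbol p$ for $\boldsymbol p\sim\mathsf D_a$. For $\varepsilon$ below a small constant,*

$$
\mathrm{TV}(\mathbb P_{\theta,\mathsf D_a},\mathbb P_{\bar\theta,\bar{\mathsf D}})\lesssim\varepsilon\,\mathcal I(n)^{1/2}.
$$

*Proof.* **Step 1: Interpolation.** Put $\boldsymbol\Delta=\bar{\mathbf U}\mathbf B-\mathbf U$ and $\mathbf U_u=\mathbf U+u\boldsymbol\Delta$ for $0\le u\le1$. The matrix $\mathbf B-\mathbf I$ is a combination of boundedly many products of flips and projections, with coefficients $O(\varepsilon)$. Lemma 2 and (S.3) give

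$$
\boldsymbol\Delta\mathbf 1=0,\qquad\boldsymbol\Delta^\top\boldsymbol\Delta\preceq C\varepsilon^2\mathbf T,\qquad\mathbf U_u^\top\mathbf U_u\preceq C\mathbf T . \tag{S.4}
$$

For small $\varepsilon$, we also have $\mathbf U_u\ge\mathbf U/2$ entrywise.

Let $m=16n$ and $\tau=m/(aM)$. Given $h$, draw independent Poisson counts $N_x$ with means

$$
\omega_x=m\sqrt{P(x)/M}\,(\mathbf U_uh)_x\ \ge\ \tfrac12 mP(x)w_x,\qquad w_x:=\sum_\alpha\pi(\alpha\mid x)h_\alpha . \tag{S.5}
$$

For every $u$, the total count is Poisson with mean $m\bar h$, and so is independent of $\boldsymbol p$. Since $M\ge4$, its variance is at most $80n^2$. It is therefore at least $n$ with probability at least $1/2$.

On that event, a random subsample of size $n$ has law $\mathbb P_{\theta,\mathsf D_a}$ at $u=0$ and $\mathbb P_{\bar\theta,\bar{\mathsf D}}$ at $u=1$. Up to a factor of two, it suffices to bound the distance between the laws of the counts.

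**Step 2: Two moment bounds.** Fix an event for the counts, and let $F(\omega)$ be its probability under means $\omega$. Put $\ell_x=N_x/\omega_x-1$. The first and second derivatives of $F$ are the expectations of the event's indicator multiplied by

$$
\ell_x,\qquad \ell_x\ell_y\ \ (x\ne y),\qquad \ell_x^2-N_x/\omega_x^2 .
$$

These functions, with pairs unordered, are orthogonal. Their squared norms are $1/\omega_x$, $1/(\omega_x\omega_y)$ and $2/\omega_x^2$. Bessel's inequality gives

$$
\sum_x\omega_x(\partial_xF)^2\le1,\qquad\sum_{x,y}\omega_x\omega_y(\partial_x\partial_yF)^2\le2 . \tag{S.6}
$$

Next, group the profiles into blocks of four by varying $(\alpha_1,\alpha_2)$. Within a block, the weights $\pi(\alpha\mid x)$ agree up to a factor $\eta^{-2d}$. Thus $w_x$ is at least a constant times a convex combination of block averages of $h$. A block average has inverse third moment

$$
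\frac{(4a)^3}{(4a-1)(4a-2)(4a-3)}\le\frac{32}3 .
$$

By Jensen's inequality, $\mathbb Ew_x^{-3}\lesssim1$. Hölder's inequality and (S.1) then give, for affine functions $\ell$ of $e$,

$$
\mathbb E\frac{\ell^2}{w_x}+\mathbb E\frac{\ell^2}{w_xw_y}\lesssim\mathbb E\ell^2 . \tag{S.7}
$$

**Step 3: Strong components.** Let $\boldsymbol\Pi_1$ project onto the eigenvectors of $\mathbf T$ with $\tau\lambda_i>1$, and let $\boldsymbol\Pi_2=\mathbf I-\boldsymbol\Pi_1$. Put $\mathbf T_i=\mathbf T\boldsymbol\Pi_i$ and $\boldsymbol\Delta_i=\boldsymbol\Delta\boldsymbol\Pi_i$, so that $\boldsymbol\Delta_i^\top\boldsymbol\Delta_i\preceq C\varepsilon^2\mathbf T_i$. Since $\boldsymbol\Delta h=\boldsymbol\Delta e$,

$$
\frac{\mathrm d}{\mathrm du}\mathbb EF=E_1+E_2,\qquad E_i=\mathbb E\sum_xm\sqrt{P(x)/M}\,(\boldsymbol\Delta_ie)_x\,\partial_xF .
$$

The Cauchy–Schwarz inequality and (S.5)–(S.7) yield

$$
E_1^2\le\frac{2m}M\sum_x\mathbb E\frac{(\boldsymbol\Delta_1e)_x^2}{w_x}\lesssim\tau\|\boldsymbol\Delta_1\|_F^2\lesssim\varepsilon^2\tau\operatorname{tr}\mathbf T_1 .
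$$

**Step 4: Weak components.** Integration by parts against the gamma density gives $\mathbb E[e_\alpha f(h)]=a^{-1}\mathbb E[h_\alpha\,\partial f/\partial h_\alpha]$. This applies to $f=\partial_xF$, because derivatives of $F$ are expectations of finite differences of an indicator and hence are bounded. With $\mathbf G=\boldsymbol\Delta_2\,\mathrm{diag}(h)\,\mathbf U_u^\top$, we obtain

$$
E_2=\tau m\,\mathbb E\sum_{x,y}\sqrt{P(x)P(y)}\,G_{x,y}\,\partial_x\partial_yF .
$$

Each $G_{x,y}$ is affine in $e$. Using (S.5)–(S.7) again,

$$
E_2^2\le8\tau^2\sum_{x,y}\mathbb E\frac{G_{x,y}^2}{w_xw_y}\lesssim\tau^2\,\mathbb E\|\mathbf G\|_F^2 .
$$

Independence of the $h_\alpha$ and (S.4) give

$$
\begin{aligned}
\mathbb E\|\mathbf G\|_F^2&=\|\boldsymbol\Delta_2\mathbf U_u^\top\|_F^2+\frac1a\sum_\alpha(\boldsymbol\Delta_2^\top\boldsymbol\Delta_2)_{\alpha\alpha}(\mathbf U_u^\top\mathbf U_u)_{\alpha\alpha}\\
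&\lesssim\varepsilon^2\Big\{\operatorname{tr}\mathbf T_2^2+\sum_\alpha(\mathbf T_2)_{\alpha\alpha}(\mathbf T_1+\mathbf T_2)_{\alpha\alpha}\Big\}\\
&\le\varepsilon^2\big\{2\operatorname{tr}\mathbf T_2^2+\tau^{-1}\operatorname{tr}\mathbf T_1\big\}.
\end{aligned}
$$

The last line uses $(\mathbf T_2)_{\alpha\alpha}\le1/\tau$. Consequently,

$$
E_1^2+E_2^2\lesssim\varepsilon^2\sum_i\min\{\tau\lambda_i,(\tau\lambda_i)^2\}\lesssim\varepsilon^2\mathcal I(n).
$$

Integrate over $u$ and take the supremum over events. $\square$

We now construct alternatives satisfying (S.3). Write $[z]$ for the Bernoulli law with mean $z$. In each of the next three constructions, $\bar c_k=c_k$ and

$$
\bar g_k=\frac{g_k-\varepsilon c_k}{1-\varepsilon},\quad\text{so that}\quad[g_k]=(1-\varepsilon)[\bar g_k]+\varepsilon[c_k],\qquad g_k-\bar g_k\ge\eta\varepsilon . \tag{S.8}
$$

Parameters that are not mentioned stay unchanged.

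**Attribute $k$ has one item.** Let $\mathbf B$ change $\alpha_k$ from $0$ to $1$ with probability $\varepsilon$. By (S.8), $\bar{\mathbf W}\mathbf B=\mathbf W$. Lemma 1 with $\varepsilon=\eta$ proves Theorem 1(c), since $r(n)\le1$ always.

**Attribute $k$ has two items, $k$ and $j$.** Use the same $\mathbf B$. Listing attribute $k$ first, set

$$
\bar\theta_j(1,b)=\frac{\theta_j(1,b)+\varepsilon\theta_j(0,b)}{1+\varepsilon}.
$$

This preserves the DINA form when $\theta_j$ has it. By (S.8),

$$
[g_k]\otimes[\theta_j(0,b)]+[c_k]\otimes[\theta_j(1,b)]=(1-\varepsilon)[\bar g_k]\otimes[\theta_j(0,b)]+(1+\varepsilon)[c_k]\otimes[\bar\theta_j(1,b)].
$$

No other item involves attribute $k$, so (S.3) holds.

**Attributes $k,l$ violate (D) in the DINA model.** Let $\mathbf B$ move $(\alpha_k,\alpha_l)$ from $01$ to $10$ with probability $2\varepsilon/(1+\varepsilon)$, and from $00$ to $10$ with probability $2\varepsilon^2/(1+\varepsilon)$. It maps the uniform law to the product law with mastery probabilities

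$$
\mu_k=\frac{1+\varepsilon}2,\qquad\mu_l=\frac1{2(1+\varepsilon)} .
$$

Define $\bar g_l$ by $(1-\mu_l)(c_l-\bar g_l)=(c_l-g_l)/2$.

Starting from the uniform law, the responses $R_k,R_l$ remain independent with unchanged means. The part of their joint law on $\{A_kA_l=1\}$ remains $\frac14[c_k]\otimes[c_l]$. Hence the law of $(R_k,R_l,A_kA_l)$ is unchanged. The other items involve these two attributes only through $A_kA_l$, so (S.3) holds.

**Conclusion for Theorems 1 and 2.** In the last two constructions, take $\varepsilon$ to be a small constant times $\min\{1,\mathcal I(n)^{-1/2}\}$. Lemmas 1 and 3 give the lower bounds in Theorems 1(b) and 2.

For Theorem 1(a), change only $g_1$, by $\varepsilon$. Even if the profiles are observed, the Kullback–Leibler divergence is $O(n\varepsilon^2)$. Pinsker's inequality and Lemma 1 give $r(n)\gtrsim n^{-1/2}$. $\square$

**Proof of Proposition 1.** Use the appropriate construction with $\varepsilon=\eta$. It is valid and satisfies (S.3) without sparsity.

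Under $\mathsf D_a$, profile $i+1$ is a fresh uniform draw with probability $aM/(aM+i)$, and otherwise copies an earlier profile (Blackwell and MacQueen, 1973). The $n$ profiles are thus within total variation distance $n^2/(2aM)$ of independent uniform profiles. The channels $\mathbf W$ and $\bar{\mathbf W}\mathbf B$ agree on uniform input. The two response laws are therefore within $n^2/(aM)\le1/2$. Apply Lemma 1 and (S.8). $\square$

**Proof of Remark 1.** Take $\mathbf B=\mathbf I$ and keep $(c_i+g_i)/2$ fixed for both items. Multiply one gap $c_i-g_i$ by $1+\varepsilon$ and divide the other by $1+\varepsilon$. In a uniform population, this preserves the means and the covariance of the two responses. Hence (S.3) holds, and Lemma 3 applies with $\bar{\mathsf D}=\mathsf D_a$. $\square$

## S.2 Proof of the Upper Bounds in Theorem 1(b) and Theorem 2

Fix a non-anchor item $j$ and put $S=S_j$. Let $L$ consist of $j$ and the anchors of $S$, and let $\mathbf Z$ collect the responses outside $L$. Every item belongs to some such $L$. It suffices to construct a confidence set for $\theta_L$ and project it.

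For a candidate $\bar\theta_L$ and $b\in\{0,1\}^S$, define

$$
m_b=\{R_j-\bar\theta_j(b)\}\prod_{k\in S:\,b_k=1}(R_k-\bar g_k)\prod_{k\in S:\,b_k=0}(\bar c_k-R_k).
$$

Then $|m_b|\le1$ and $\mathbb E[m_b\mid\mathbf A,\mathbf Z]=f_b(\mathbf A_S)$, where

$$
f_b(b')=\{\theta_j(b')-\bar\theta_j(b)\}\prod_{b_k=1}\{\theta_k(b'_k)-\bar g_k\}\prod_{b_k=0}\{\bar c_k-\theta_k(b'_k)\}. \tag{S.9}
$$

If the candidate is true, then $f_b\equiv0$, whatever $\boldsymbol p$ is.

Take at most $2^d$ fixed instruments $\psi_i(\mathbf Z)$, and let $\hat{\mathbb E}$ denote the sample mean. Retain a candidate if, for all $b$, $i$ and $k\in S$,

$$
|\hat{\mathbb E}[m_b\psi_i]|\le\kappa\sqrt{\hat{\mathbb E}[\psi_i^2]/n},\qquad\bar g_k-\frac\kappa{\sqrt n}\le\hat{\mathbb E}R_k\le\bar c_k+\frac\kappa{\sqrt n}. \tag{S.10}
$$

For a large constant $\kappa$, this set is honest by Chebyshev's inequality. For the first constraint, apply the inequality conditionally on the observed values of $\mathbf Z$. Honesty persists if the instruments are computed from a separate sample.

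**Lemma 4.** *Fix $(\theta,\boldsymbol p)$ satisfying Assumption 2, with $\mathbb P(A_k=1)$ bounded away from $0$ and $1$ for $k\in S$. Suppose $\mathbb E\psi_i^2\lesssim1$. Suppose also that the matrix $\Lambda_{b,i}=\mathbb E[1\{\mathbf A_S=b\}\psi_i(\mathbf Z)]$ satisfies $|\boldsymbol\Lambda^\top f|\ge\sigma|f|$ for all $f$. Then, with high probability, all retained candidates satisfy $\|\bar\theta_L-\theta_L\|_\infty\lesssim1/(\sigma\sqrt n)$.*

*Proof.* With high probability, $\hat{\mathbb E}\psi_i^2\lesssim1$, and the sample means of all the variables $1\{\mathbf R_L=y\}\psi_i$ and $R_k$, $k\in S$, are within $O(n^{-1/2})$ of their expectations. On this event, every retained candidate satisfies

$$
|\mathbb E[f_b(\mathbf A_S)\psi_i(\mathbf Z)]|\lesssim n^{-1/2}. \tag{S.11}
$$

Hence $|f_b(b')|\lesssim1/(\sigma\sqrt n)$ for all $b,b'$.

We may assume that $\sigma\sqrt n$ exceeds a large constant, since otherwise the claim is trivial. As $\sigma\lesssim1$, the second constraint in (S.10) then gives $c_k-\bar g_k\gtrsim1$ and $\bar c_k-g_k\gtrsim1$. Taking $b'=b$ in (S.9) bounds $|\bar\theta_j(b)-\theta_j(b)|$.

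For $k\in S$, choose $b,b'$ as in Assumption 2, with $b_k=1$. In $f_b(b')$, every factor other than $g_k-\bar g_k$ is bounded away from zero. In $f_{b'}(b)$, the same is true of every factor other than $\bar c_k-c_k$. This bounds the remaining errors. $\square$

For a set $S'$ of at most $d$ attributes and $b\in\{0,1\}^{S'}$, put

$$
\chi_{S',b}=\prod_{k:\,b_k=1}\frac{R_k-g_k}{c_k-g_k}\prod_{k:\,b_k=0}\frac{c_k-R_k}{c_k-g_k}.
$$

This variable is bounded, and $\mathbb E[\chi_{S',b}\mid\mathbf A]=1\{\mathbf A_{S'}=b\}$.

**Lemma 5.** *Assume (C) and Assumptions 1 and 2. There are constants $K_0,\mathcal I_0$ with the following property. If $K\ge K_0$ and $\mathcal I:=\mathcal I(n)\ge\mathcal I_0$, one can construct instruments $\psi_b$, $b\in\{0,1\}^S$, from $n$ subjects so that, with high $\mathbb P_{\theta,\mathsf D_a}$-probability,*

$$
\mathbb E_{\boldsymbol p}\psi_b^2\lesssim\mathcal I/n,\qquad\sigma_{\min}(\boldsymbol\Lambda)\gtrsim\mathcal I/n .
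$$

*Here $\mathbb E_{\boldsymbol p}$ and $\boldsymbol\Lambda$ refer to a new subject from the same population.*

*Proof.* **Step 1: Filters.** Write $W(z\mid\alpha)$ and $P(z)$ for the margins on $\mathbf Z$, and put $V_{z,\alpha}=W(z\mid\alpha)/\sqrt{MP(z)}$. The matrix $\mathbf V^\top\mathbf V$ is stochastic and symmetric, so $\|\mathbf V\|_{\rm op}\le1$.

Abbreviate $\mathbf D_b=\mathbf D_{S,b}$ and $\mathbf V_b=\mathbf V\mathbf D_b$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the at most $2^d$ vectors $\mathbf V_b\mathbf 1$. Define

$$
\mathbf X_b=\boldsymbol\Pi\mathbf V_b\mathbf V_b^\top\boldsymbol\Pi,\qquad\mathbf H_b=t\mathbf X_b(\mathbf I+t\mathbf X_b)^{-1},\qquad\mathcal I_b=\Phi(\mathbf X_b)=t\operatorname{tr}(\mathbf H_b\mathbf X_b).
$$

We claim that $\mathcal I_b\asymp\mathcal I$. Writing $y$ for the responses in $L$,

$$
|\mathbf U\mathbf D_bv|^2=\sum_z(\mathbf V_bv)_z^2\sum_y\frac{W(y\mid b)^2}{P(y\mid z)} .
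$$

The inner sum lies in $[1,\eta^{-d-1}]$. Hence

$$
\Phi(\mathbf V_b\mathbf V_b^\top)=\Phi(\mathbf V_b^\top\mathbf V_b)\asymp\Phi(\mathbf D_b\mathbf T\mathbf D_b)\le\mathcal I,
$$

where the last inequality follows from eigenvalue interlacing.

Conversely, $\mathbf T\preceq2^d\sum_b\mathbf D_b\mathbf T\mathbf D_b$, and the sum is block diagonal. Thus $\mathcal I\lesssim\sum_b\Phi(\mathbf D_b\mathbf T\mathbf D_b)$. If a product $\mathbf F$ of flips takes $b$ to $b'$, Lemma 2(a) gives $\mathbf F^\top\mathbf D_{b'}\mathbf T\mathbf D_{b'}\mathbf F\preceq C\mathbf D_b\mathbf T\mathbf D_b$. All terms of the sum are therefore comparable, and $\Phi(\mathbf V_b\mathbf V_b^\top)\asymp\mathcal I$.

By interlacing and Lemma 2(c), compression by $\boldsymbol\Pi$ lowers this quantity by at most $2^d\varphi(t)\lesssim\mathcal I/K$. The claim follows for large $K_0$.

For $x\ge0$ and $0\le y\le1$, we have $y^2x\le2\varphi(x)+y^2$. Expand the trace below in eigenbases of $\mathbf H_b$ and $\mathbf X_{b'}$, whose squared inner products form a doubly stochastic matrix. This gives

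$$
\operatorname{tr}\mathbf H_b^2\le\mathcal I_b,\qquad t\operatorname{tr}(\mathbf H_b^2\mathbf X_{b'})\le2\mathcal I_{b'}+\mathcal I_b\lesssim\mathcal I . \tag{S.12}
$$

**Step 2: Instruments.** Set

$$
y_b(z)=\frac{\hat{\mathbb E}[\chi_{S,b}1\{\mathbf Z=z\}]}{\sqrt{P(z)}},\qquad\psi_b(z)=\frac{(\mathbf H_by_b)_z}{\sqrt{P(z)}} .
$$

Given $h$,

$$
\mathbb P(\mathbf A_S=b,\mathbf Z=z)=\frac{\sqrt{P(z)/M}\,(\mathbf V_bh)_z}{\bar h},\qquad\mathbb P(\mathbf Z=z)=\frac{P(z)w_z}{\bar h}.
$$

Here $w_z$ is a convex combination of the $h_\alpha$, so $\mathbb Ew_z^2\le2$. It follows that

$$
y_b=\frac{\mathbf V_bh}{\sqrt M\,\bar h}+\zeta_b,\qquad\mathbb E[\zeta_b\mid h]=0,\qquad\mathrm{Cov}(\zeta_b\mid h)\preceq\frac{C\,\mathrm{diag}(w)}{n\bar h}. \tag{S.13}
$$

Put $\nu_{b'b}=\mathbf H_b\mathbf V_{b'}e/\sqrt M$. Because $\mathbf H_b\mathbf V_{b'}\mathbf 1=0$,

$$
\Lambda_{b',b}=\frac{e^\top\mathbf V_{b'}^\top\mathbf H_b\mathbf V_be}{M\bar h^2}+\frac{\nu_{b'b}^\top\zeta_b}{\bar h},\qquad
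\mathbb E_{\boldsymbol p}\psi_b^2=\frac1{\bar h}\sum_zw_z\Big(\frac{\nu_{bb}}{\bar h}+\mathbf H_b\zeta_b\Big)_z^2 . \tag{S.14}
$$

**Step 3: Moments.** The Cauchy–Schwarz inequality, (S.1) and (S.12) give

$$
\mathbb E\sum_zw_z\nu_{b'b}(z)^2\lesssim\mathbb E|\nu_{b'b}|^2=\frac tn\operatorname{tr}(\mathbf H_b^2\mathbf X_{b'})\lesssim\frac{\mathcal I}n .
$$

The event $\mathcal E=\{1/2\le\bar h\le2\}$ has probability at least $1-4/M$. By (S.13) and (S.14),

$$
\mathbb E[1_{\mathcal E}(\nu_{b'b}^\top\zeta_b)^2]\lesssim\frac{\mathcal I}{n^2},\qquad
\mathbb E[1_{\mathcal E}\,\mathbb E_{\boldsymbol p}\psi_b^2]\lesssim\frac{\mathcal I}n+\frac1n\sum_{z,z'}(\mathbf H_b)_{z,z'}^2\,\mathbb E[w_zw_{z'}]\lesssim\frac{\mathcal I}n .
$$

Markov's inequality proves the first assertion.

The quadratic form $M^{-1}e^\top\mathbf V_{b'}^\top\mathbf H_b\mathbf V_be$ has mean $1\{b=b'\}\mathcal I_b/n$, since $\mathbf D_b\mathbf D_{b'}=0$ for $b\ne b'$. By (S.1), the bound $\|\mathbf H_b\|_{\rm op}\le t/(1+t)$ and Lemma 2(c), its variance is at most

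$$
C\frac{t^2}{n^2}\operatorname{tr}(\mathbf H_b^2\mathbf X_b)\le C\frac{\varphi(t)\mathcal I_b}{n^2}\lesssim\frac{\mathcal I^2}{Kn^2}.
$$

Therefore, with high probability,

$$
\Big\|\boldsymbol\Lambda-\frac{\mathrm{diag}(\mathcal I_b)}{n\bar h^2}\Big\|_F\lesssim\frac{\mathcal I}n\big(K^{-1/2}+\mathcal I^{-1/2}\big).
$$

Taking $K_0$ and $\mathcal I_0$ large proves the second assertion. $\square$

**Completion of the proof.** Under $\mathsf D_a$, each mastery probability has law $\mathrm{Beta}(aM/2,aM/2)$. Those in $S$ are therefore bounded away from $0$ and $1$ with high probability. If $\mathcal I(n)$ is below a constant, the bound $r(n)\le1$ suffices. Assume from now on that $\mathcal I(n)$ is large.

If $K\ge K_0$, apply Lemma 5 to half of the sample and multiply the instruments by $\sqrt{n/\mathcal I}$. Use (S.10) on the other half. Lemma 4 applies with $\sigma\gtrsim\sqrt{\mathcal I/n}$ and gives radius $O(\mathcal I^{-1/2})$.

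If $K<K_0$, choose $S'$ disjoint from $S$ with $|S'|=|S|$, which Assumption 1 permits. Use the instruments $\chi_{S',b}$. Then $\boldsymbol\Lambda$ is the joint probability table of $(\mathbf A_S,\mathbf A_{S'})$. Put $q=2^{|S|}$ and $a'=aM/q^2\ge1$. This table is a $q\times q$ matrix $\boldsymbol\Gamma$ of independent $\mathrm{Gamma}(a',1)$ variables, divided by their sum.

Condition on all columns of $\boldsymbol\Gamma$ but one, and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $q^{-1/2}$, and the gamma density is $O(a'^{-1/2})$. So the remaining column lies within distance $u\sqrt{a'}$ of the span of the others with probability $O(u)$.

The least singular value is at least $q^{-1/2}$ times the least such distance. Also, the sum of the entries is $O(a')$ with high probability. Hence $\sigma\gtrsim a'^{-1/2}\gtrsim a^{-1/2}$ with high probability. Lemma 4 gives radius $O(\sqrt{a/n})$, which suffices because $\mathcal I(n)\le Mt=n/a$. $\square$

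**Generic identifiability.** For any $K$, the joint tables just used are nonsingular for almost every $\boldsymbol p$. If another parameter gives the same response law, then $\mathbb E[m_b\chi_{S',b'}]=0$ for all $b,b'$, so every $f_b$ vanishes. Moreover, $\bar g_k<\mathbb ER_k<c_k$ and $g_k<\mathbb ER_k<\bar c_k$. The argument from (S.9) gives $\bar\theta=\theta$ whenever each required attribute affects its item. The anchors give $\mathbf W$ full column rank, so $\bar{\boldsymbol p}=\boldsymbol p$.

## S.3 Proof of the Upper Bound in Theorem 1(a)

The next lemma is a local, quantitative form of the sufficiency theorem of Gu and Xu (2019). It uses the device of shifting responses by item parameters, as in Xu and Zhang (2016).

**Lemma 6.** *Consider a DINA design satisfying C-R-D and Assumption 2, with at most $d$ ones in each row and column. Fix an item $j_0$, and let $\mathcal N$ be the set of items within distance four of it. There is an honest set for $j_0$ with the following property. If every configuration of the attributes required by $\mathcal N$ has probability at least $\rho$, then with high probability the set lies within $O(n^{-1/2})$ of $\theta_{j_0}$. The constant may depend on $\rho$.*

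*Proof.* Retain $\bar\theta_{j_0}$ if it belongs to some $(\bar\theta,\bar{\boldsymbol p})\in\mathcal T$ whose law of $\mathbf R_{\mathcal N}$ is within $\kappa/\sqrt n$ of the empirical law in $\ell_1$. Since $|\mathcal N|$ is bounded, this set is honest for a large constant $\kappa$.

Write $\approx$ for equality up to $O(n^{-1/2})$. With high probability, every retained parameter satisfies $\mathbb EF\approx\bar{\mathbb E}F$ for all functions $F$ of $\mathbf R_{\mathcal N}$ with $|F|\le1$. We may assume that $n$ exceeds a large constant. Then $\bar g_i\le\bar{\mathbb E}R_i\approx\mathbb ER_i\le c_i-\eta\rho$ gives $c_i-\bar g_i\gtrsim1$ for $i\in\mathcal N$.

Each $F$ below has conditional mean zero given $\mathbf A$ under $\bar\theta$. Hence $\mathbb EF\approx0$.

*Step 1: $c_k$ for an anchor.* By (R), two distinct non-anchor items $i,j$ require $k$. Take

$$
F=(\bar c_k-R_k)(R_j-\bar g_j)(R_i-g_i)\prod_{l\in S_j\setminus\{k\}}(R_l-g_l).
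$$

Only profiles mastering $S_i\cup S_j$ contribute to $\mathbb EF$. This expectation equals $\bar c_k-c_k$ times a factor bounded away from zero, so $\bar c_k\approx c_k$.

*Step 2: $g_j$ for a non-anchor.* Take $k\in S_j$ and $F=(\bar c_k-R_k)(R_j-\bar g_j)$. By Step 1,

$$
\mathbb EF\approx(g_j-\bar g_j)(c_k-g_k)\mathbb P(A_k=0).
$$

Thus $\bar g_j\approx g_j$.

*Step 3: $c_j$ for a non-anchor.* Take

$$
F=(\bar c_j-R_j)\prod_{l\in S_j}(R_l-\bar g_l)\prod_{i\in\mathcal J}(R_i-g_i), \tag{S.15}
$$

where $\mathcal J$ consists of the other non-anchor items that require an attribute in $S_j$. By (R), their requirements cover $S_j$. So $\mathbb EF$ equals $\bar c_j-c_j$ times a factor bounded away from zero, and $\bar c_j\approx c_j$.

*Step 4: $g_k$ for an anchor.* Let $\mathcal J_k$ be the set of non-anchor items requiring $k$. We use induction on $|\mathcal J_k|$. Choose $j\in\mathcal J_k$. In (S.15), let $\mathcal J$ consist of the non-anchor items that require an attribute in $S_j$ but do not require $k$.

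Consider $l\in S_j\setminus\{k\}$. If $\mathcal J_l\not\subseteq\mathcal J_k$, some item in $\mathcal J$ forces $A_l=1$ in $\mathbb EF$. Otherwise (D) gives $\mathcal J_l\subsetneq\mathcal J_k$. By induction we may replace $\bar g_l$ by $g_l$, which again forces $A_l=1$.

By Step 3 we may also replace $\bar c_j$ by $c_j$, which then forces $A_k=0$. The resulting expectation equals $g_k-\bar g_k$ times a factor bounded away from zero. Thus $\bar g_k\approx g_k$.

The induction has depth at most $d$ and visits only attributes $l$ with $\emptyset\ne\mathcal J_l\subseteq\mathcal J_k$. Every item used to bound the error for $j_0$ therefore lies in $\mathcal N$. $\square$

Under $\mathsf D_a$, the margin on a bounded set of attributes is symmetric Dirichlet, with bounded dimension and parameter at least one. With high probability its entries exceed a constant $\rho$. Lemma 6 now proves the upper bound in Theorem 1(a). $\square$

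## S.4 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** We have $1\le\|\mathbf T\|_F\le\sqrt M$. If $n\le aM$, every $t\lambda_i$ is at most one, and (S.2) gives $\mathcal I(n)\asymp(n/n_*)^2$. If $n\ge aM/\lambda_M$, every $t\lambda_i$ is at least one, and $\mathcal I(n)\asymp t\operatorname{tr}\mathbf T$. $\square$

**Proof of Theorem 3.** Put $\beta'=\beta/16$. Choose a net $\mathcal G$ inside the set of parameters satisfying Assumption 2, with mesh $\beta'/(nJ)$ in the maximum norm. It can be chosen with $\log|\mathcal G|\lesssim J\log(nJ)$.

Split the sample into $N=\lceil CJ\log(nJ)\rceil$ blocks of size $m$, discarding any remainder. For every $\theta'\in\mathcal G$ and every item $j$, apply to each block the procedure of Section S.2, tuned to $\theta'$ at level $\beta'$. Keep the values that belong to more than half of the $N$ sets. Let $\mathcal C_j$ be the intersection of these majority sets over $\theta'\in\mathcal G$.

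At any fixed point of $\mathcal T$, the blocks are independent. Hoeffding's inequality bounds the probability of any coverage failure by $J|\mathcal G|e^{-N/8}$, which is at most $\beta$ for large $C$. This proves (a).

For (b), let $\theta'$ be a net point closest to $\theta$. For each $\boldsymbol p$, the laws of one block under $\theta$ and $\theta'$ are within total variation distance $\beta'$. Call a block successful if its set tuned to $\theta'$ lies within $C\mathcal I_{\theta'}(m)^{-1/2}$ of $\theta'_j$. Averaged over $\boldsymbol p$, the probability of failure is at most $2\beta'$.

By Markov's inequality, the conditional failure probability is at most $1/4$ outside a set of $\mathsf D_a$-measure $\beta/2$. For the remaining $\boldsymbol p$, most blocks succeed except with probability $e^{-N/8}\le\beta/2$. In that event $\mathcal C_j$ lies in the same ball.

Finally, move from $\theta$ to $\theta'$ one item at a time. All intermediate parameters satisfy Assumption 2. Each step changes $P(x)$ by a factor $1+O(1/(nJ))$. With Lemma 2(b), it follows that each step changes the quadratic form of $\mathbf T$ by a factor of the same order. Hence $\mathcal I_{\theta'}(m)\asymp\mathcal I_\theta(m)$. The mesh is at most $\mathcal I_\theta(m)^{-1/2}$ because $\mathcal I_\theta(m)\le n$. This proves (b). $\square$

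## S.5 Proof of Theorem 4

**Upper bound.** We may assume that $\delta\sqrt n$ exceeds a large constant. Use (S.10) with

$$
\psi_1=1,\qquad\psi_2=\delta^{-1}\,\mathbb E[(A_k-\mu)\Xi\mid\mathbf Z].
$$

Require in addition that the parameters of each anchor $l\in S_j\setminus\{k\}$ lie in the set given by Lemma 6 for the test without items $k,j$. Using level $\beta/d$ for each of these at most $d$ sets keeps the intersection honest. With high probability, all retained candidates satisfy (S.11) and $|\bar g_l-g_l|\lesssim n^{-1/2}$.

Let $b$ be either of the two patterns equal to one on $S_j\setminus\{k\}$. By (S.9), there are numbers $u_0,u_1$ such that

$$
f_b(\mathbf A_{S_j})=\Xi\{u_0+u_1(A_k-\mu)\}+O(n^{-1/2}).
$$

Applying (S.11) to $\psi_1$ gives $|u_0|\lesssim n^{-1/2}$. Since $\mathbb E\psi_2^2=1$ and $\mathbb E[(A_k-\mu)\Xi\psi_2]=\delta$, applying it to $\psi_2$ gives $\delta|u_1|\lesssim n^{-1/2}$.

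Thus $\|f_b\|_\infty\lesssim1/(\delta\sqrt n)$ for both patterns. The last two paragraphs of the proof of Lemma 4, applied to these patterns, bound the errors in $g_j,c_j,g_k,c_k$ by the same order.

**Lower bound.** Let $\mathbf B$ change $\alpha_k$ from $0$ to $1$ with probability $\varepsilon$. Take $\bar{\boldsymbol p}=\mathbf B\boldsymbol p$, define $\bar g_k$ by (S.8), and put

$$
\bar c_j=\frac{\mu c_j+\varepsilon(1-\mu)g_j}{\mu+\varepsilon(1-\mu)} .
$$

Compare the two laws of $(R_k,R_j)$ conditionally on the profile before $\mathbf B$ is applied. They agree when $\Xi=0$. When $\Xi=1$, their difference is a vector $\gamma_{A_k}$ of size $O(\varepsilon)$. Equation (S.8) and the choice of $\bar c_j$ give $\mu\gamma_1+(1-\mu)\gamma_0=0$. Hence $\gamma_{A_k}=(A_k-\mu)(\gamma_1-\gamma_0)$.

On $\{\Xi=1\}$, the responses to the other anchors of $S_j$ have a fixed conditional law. For every response pattern $(y,z)$, it follows that

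$$
|\bar{\mathbb P}(y,z)-\mathbb P(y,z)|\lesssim\varepsilon\,\big|\mathbb E[(A_k-\mu)\,\Xi\,1\{\mathbf Z=z\}]\big| .
$$

Since $\mathbb P(y,z)\ge\eta^{d+1}\mathbb P(\mathbf Z=z)$, the chi-square divergence for one subject is $O(\varepsilon^2\delta^2)$. The Kullback–Leibler divergence for $n$ subjects is therefore $O(n\varepsilon^2\delta^2)$.

Take $\varepsilon$ to be a small constant times $\min\{1,1/(\delta\sqrt n)\}$. Pinsker's inequality, Lemma 1 and (S.8) complete the proof. $\square$
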